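\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algthm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}
\def\EE{{\mathbb E}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cK{{\mathcal K}}
\def\cD{{\mathcal D}}
\def\cT{{\mathcal T}}
\def\e{\varepsilon}
\def\vt{\vartheta}
\def\tth{\tilde\theta}
\def\Re{\operatorname{Re}}

\begin{document}

\title{Adaptive input design without false equilibria for ARMAX systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In adaptive input design, a recursive prediction error estimator supplies the model from which the next input is designed. The estimator is a local search, and its consistency has been proved by assuming that it has no false equilibrium. We show that, for stable single-input single-output ARMAX systems in the model set, this property can be enforced by the way the design is realized. Every nonsingular stationary design, including every filtered white noise design for an identifiable model, can be replaced by static feedback from the estimator's own gradient vector plus white noise. The replacement has the same information matrix. It also has the same input and output power if the moving average order does not exceed the other two orders. In any stationary regime of such a feedback, the excess prediction error variance is at most a constant times the squared Newton decrement. The constant depends only on the true and the estimated moving average polynomials. Hence there are no false equilibria. For continuous designs on a compact model set, a block-wise recursive estimator with a restart rule converges almost surely from every initial model and attains the accuracy of the experiment designed with knowledge of the system.
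\end{abstract}

\section{Introduction}

A well designed experiment can greatly reduce the cost of identifying a dynamical system, and optimal input spectra can be computed by semidefinite programming \cite{JH}. The optimal experiment depends on the unknown system, however. Adaptive input design deals with this by certainty equivalence: the input is continually redesigned for the current estimate.

For ARX models the estimator is linear least squares, and the adaptive scheme asymptotically matches an oracle that knows the system \cite{GHM}. Finite-sample results are available for fully observed state-space systems \cite{WSJ,IP}. For general linear models, Huang, Hjalmarsson and Gerencs\'er \cite{HHG} combine the recursive prediction error (RPE) method \cite{LS} with an adaptive shaping filter. They ask whether the estimates converge, whether the limit is the true system, and whether the accuracy is that of the oracle. Their positive answers assume that the true parameter is the only solution of the normal equation, and that the associated differential equation converges to it without leaving the model set. They also need a joint spectral radius condition on that set.

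The first of these assumptions is the basic obstacle, since a gradient method cannot distinguish a false minimum from the true one. Uniqueness of the stationary point is known for ARMA models \cite{AS}, for output error models with white input under an order condition \cite{So,SS}, and for some model structures at high signal-to-noise ratio \cite{GAS,ZH}. Related results concern optimization over filters and controllers \cite{TZL,USP} and estimation of a Kalman gain \cite{SD}. Eckhard et al.\ \cite{EBRH} showed that the input spectrum can be shaped to remove false minima, but the appropriate shape depends on the system. It is suggested in \cite{HHG} that adaptive schemes be developed along these lines. There is an apparent conflict here: an input shaped to help the search need not be the input that gives the best accuracy.

This paper shows that the conflict can be avoided. A design problem fixes finitely many second moments of the experiment, and many experiments share these moments. We select the one in which the input is a linear function of the gradient vector and the prediction error, which the RPE method computes anyway, plus white noise. We call it \emph{gradient feedback}. For single-input single-output ARMAX systems in the model set we prove the following.
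\begin{itemize}
\item[(i)] In every stationary regime of a gradient feedback, a small Newton decrement implies a small model error. The constant is explicit and does not depend on the design (Theorem \ref{th:main}).
\item[(ii)] Every nonsingular stationary design, in open or closed loop, has a gradient feedback realization with the same information matrix. Under order conditions, which hold when the three orders are equal, the input and output powers are preserved too (Theorem \ref{th:real}).
\item[(iii)] For a continuous design on a compact model set, if the ordinary RPE recursion converges with bounded input power and finitely many resets, then its limit is the true system (Theorem \ref{th:rpe}). A block-wise version with a restart rule converges from every initial model, with oracle accuracy, and needs none of the three assumptions above (Theorem \ref{th:global}).
\end{itemize}

Realizing finitely many moments by a canonical extension is an established idea in experiment design \cite{SS2,HGS}, and the construction in (ii) is a form of covariance assignment \cite{HS}. The new point is that this particular realization has property (i). The proof of (i) compares two processes with the same state covariance, in the spirit of the moment problems in \cite{GL}. An efficient estimate can also be obtained by adding a separate consistent estimator to the scheme. Our results concern the equilibria of the prediction error method itself.

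Section \ref{s:sys} introduces the system and the input generator. Section \ref{s:pe} gives the main inequality, and Section \ref{s:design} applies it to input design. Convergence and accuracy are treated in Section \ref{s:conv}. Section \ref{s:ex} shows that the choice of realization matters, and Section \ref{s:con} concludes. The proofs are in the appendices.

\noindent{\it Notation}: For a rational function $X(z)$, the filter $X(q)$ is obtained by substituting the backward shift $q^{-1}$ for $z$. A polynomial is monic if it equals $1$ at $z=0$, and stable if it has no zeros in $|z|\le1$. A matrix is stable if its spectral radius is less than one. We write $\int f$ for the mean of $f$ over the unit circle, $\|f\|_\infty$ for its maximum modulus there, and $R^\dagger$ for the pseudoinverse of $R$. For random variables, $\|x\|^2=\EE x^2$, and $x_k=O_M(r_k)$ means that $x_k/r_k$ is bounded in $L^p$ for every finite $p$.

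\section{LTI system and input signal}\label{s:sys}

A model is a triple of polynomials
\[
A(z)=1+\sum_{k=1}^{n_a}a_kz^k,\qquad B(z)=\sum_{k=1}^{n_b}b_kz^k,\qquad C(z)=1+\sum_{k=1}^{n_c}c_kz^k,
\]
with $C$ stable. Its parameter vector is $\theta=(\theta_1,c)$, where $\theta_1=(a,b)$. We take $n_b\ge1$, except that Section \ref{s:pe} also covers $n_b=0$, meaning that there is no input. The model is \emph{identifiable} if $z^{n_a}A(1/z)$, $z^{n_b}B(1/z)$ and $z^{n_c}C(1/z)$ have no common zero. In that case no other parameter vector gives the same $A/C$ and $B/C$ \cite[Theorem 4.1]{Lj}.

\begin{assumption}\label{a:sys}
For some $\theta^*$ with $A^*$ and $C^*$ stable, the system is
\begin{equation}\label{sys}
A^*(q)y_t=B^*(q)u_t+C^*(q)e_t ,
\end{equation}
where $e$ is zero-mean white noise of variance $\sigma^2>0$.
\end{assumption}

For a model $\theta$, define the filtered signals $y^f,v,\xi$ and the prediction error $\e$ by
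\begin{equation}\label{filt}
C(q)y^f_t=y_t,\quad C(q)v_t=u_t,\quad \e_t=A(q)y^f_t-B(q)v_t,\quad C(q)\xi_t=\e_t .
\end{equation}
With the data held fixed, the gradient vector $\psi_t=-\partial\e_t/\partial\theta$ is
\[
\psi_t=(-y^f_{t-1},\dots,-y^f_{t-n_a},\ v_{t-1},\dots,v_{t-n_b},\ \xi_{t-1},\dots,\xi_{t-n_c})^T .
\]
Let $\varphi_t$ consist of its first $n_a+n_b$ entries. Since $y^f_t=\theta_1^T\varphi_t+\e_t$ and $\xi_t=\e_t-\sum_kc_k\xi_{t-k}$, the vector $\psi_t$ obeys a state equation
\begin{equation}\label{open}
\psi_{t+1}=\cA_0\psi_t+\cK_0\e_t+\cB_0v_t .
\end{equation}
The matrices depend only on $\theta$, and \eqref{open} holds whatever the true system is. The matrix $\cA_0$ is block triangular. Its diagonal blocks are the companion matrices of $A$ and $C$ and a nilpotent shift, so it is stable when $A$ is stable.

We regard $v$ as the control variable in \eqref{open}. The \emph{gradient feedback} with gains $(L,\kappa,\beta)$ is the input generator
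\begin{equation}\label{gf}
v_t=L^T\psi_t+\kappa\e_t+\beta s_t,\qquad u_t=C(q)v_t ,
\end{equation}
where $s$ is white noise of unit variance supplied by the user. It gives
\begin{equation}\label{closed}
\psi_{t+1}=\cA\psi_t+\cK\e_t+\cB s_t,\qquad
\cA=\cA_0+\cB_0L^T,\quad \cK=\cK_0+\kappa\cB_0,\quad \cB=\beta\cB_0 .
\end{equation}

Two identities link the model to the system. Dividing \eqref{sys} by $C(q)$ gives
\begin{equation}\label{w}
w_t:=\frac{C^*(q)}{C(q)}e_t=\e_t+(\theta_1-\theta_1^*)^T\varphi_t .
\end{equation}
Combining this with $(C^*(q)-C(q))\xi_t=(C^*(q)/C(q))\e_t-\e_t$ gives
\begin{equation}\label{err}
(\theta^*-\theta)^T\psi_t=\frac{C^*(q)}{C(q)}(\e_t-e_t).
\end{equation}

\section{Prediction error estimation}\label{s:pe}

The RPE method is at equilibrium when $\EE[\psi_t\e_t]=0$. In an adaptive experiment, this expectation is taken under the input generated from the same model $\theta$ that defines $\psi$ and $\e$. A wrong model might leave the loop on the stability boundary, so we do not assume closed loop stability.

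\begin{definition}\label{d:reg}
A \emph{stationary regime} for $\theta$ and $(L,\kappa,\beta)$ is a zero-mean wide-sense stationary process $(y,u,e,s)$ that satisfies \eqref{sys}, \eqref{filt} and \eqref{gf}. In addition, $e$ and $s$ are white with variances $\sigma^2$ and $1$, they are uncorrelated with each other at all lags, and $e_t$ and $s_t$ are uncorrelated with $y_j$ and $u_j$ for $j<t$.
\end{definition}

Put $\rho=|C^*/C|^2$ on the unit circle, with extreme values $\rho_{\min}$ and $\rho_{\max}$. Write
\[
\rho=\rho_0+2\Re\rho_+,\qquad \rho_0=\int\rho,\qquad \rho_+(z)=\sum_{k\ge1}\rho_kz^k .
\]
In a stationary regime let $g=\EE[\psi_t\e_t]$ and $R=\EE[\psi_t\psi_t^T]$. The squared Newton decrement $\gamma^2=g^TR^\dagger g$ is the decrease of $\EE\e_t^2$ predicted by a Gauss--Newton step.

\begin{theorem}\label{th:main}
Let Assumption \ref{a:sys} hold, let $\theta$ be any model with $C$ stable, and let $(L,\kappa,\beta)$ be arbitrary. Every stationary regime satisfies
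\begin{equation}\label{PL}
\gamma^2\ \le\ \EE\e_t^2-\sigma^2\ \le\ K\gamma^2,\qquad
K=1+\Big(\frac{2\|\rho_+\|_\infty}{\rho_{\min}}\Big)^2,
\end{equation}
and
\begin{equation}\label{PL2}
(\theta-\theta^*)^TR\,(\theta-\theta^*)\le\rho_{\max}K\gamma^2 .
\end{equation}
In particular, $g=0$ implies $\e=e$, and also $\theta=\theta^*$ if $R>0$.
\end{theorem}

{\it Proof:} See Appendix A.

The constant $K$ equals $1$ when $C=C^*$. It does not involve the gains, the noise level, or the polynomials $A,B,A^*,B^*$. Neither identifiability nor a positive real condition is assumed. The theorem rests on the following lemma, which we also use in Section \ref{s:conv}.

\begin{lemma}\label{l:key}
In the setting of Theorem \ref{th:main}, let $\zeta=\psi$. If the last $n_c$ entries of $L$ vanish, $\zeta=\varphi$ is also allowed. Let $\eta_t$ be the residual of the linear regression of $\e_t$ on $\zeta_t$. Then
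\[
\rho_{\min}\,(\EE\eta_t^2-\sigma^2)\le2\,\EE[\eta_t\,\rho_+(q)\eta_t].
\]
\end{lemma}

\begin{remark}
For $n_b=0$, Theorem \ref{th:main} is a quantitative form of the uniqueness theorem of \AA str\"om and S\"oderstr\"om \cite{AS}. The generator \eqref{gf} also includes white input when $n_c\le n_b$. It includes the controllers $X(q)u_t=-Y(q)y_t+\beta C(q)s_t$ with $X$ monic, $\deg X\le n_b$ and $\deg Y\le n_a$, as division by $C(q)$ shows.
\end{remark}

\begin{remark}
The theorem concerns the model that is generating the input. If the experiment is frozen, the criterion may have false minima at other models. Adaptation removes them because the experiment follows the estimate.
\end{remark}

\section{Adaptive input design}\label{s:design}

Let $\vt=(\theta,\lambda)$ denote a model together with a noise variance $\lambda>0$, and let $\vt^*=(\theta^*,\sigma^2)$. A \emph{design} for $\vt$ is a zero-mean wide-sense stationary process with $A(q)y_t=B(q)u_t+C(q)\e_t$, where $\e$ is white with variance $\lambda$ and $\e_t$ is uncorrelated with past inputs and outputs. It may operate in open or closed loop. Let $\Sigma$ be the covariance matrix of $(\psi_t,\e_t,v_t)$, and call the design \emph{nonsingular} if $\Sigma>0$. The block $R=\EE[\psi_t\psi_t^T]$ of $\Sigma$, divided by $\lambda$, is the information matrix per sample.

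\begin{theorem}\label{th:real}
Let $A$ and $C$ be stable, and consider a nonsingular design for $\vt$. Let $(L,\kappa)$ be the coefficients of the linear regression of $v_t$ on $(\psi_t,\e_t)$, and let $\beta$ be the standard deviation of the residual.
\begin{itemize}
\item[(a)] The matrix $\cA$ is stable, and the gradient feedback \eqref{gf}, applied to the model $\vt$, has the same $\Sigma$ as the given design.
\item[(b)] The two designs have the same information matrix. They have the same input power if $n_c\le n_b$, and the same output power if $n_c\le n_a$.
\item[(c)] If $\theta$ is identifiable, every open loop design with a nonzero rational input spectrum is nonsingular.
\end{itemize}
\end{theorem}

{\it Proof:} See Appendix B.

Theorems \ref{th:main} and \ref{th:real} together give the central conclusion. Suppose that an input design problem assigns a nonsingular design to each model. Realize each design by its gradient feedback. Then the information matrices are unchanged, and the true parameter is the only equilibrium of the adaptive system. By (c), this covers the spectra used in \cite{JH,HHG}, for identifiable ARMAX models.

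\begin{remark}
The realization generally uses output feedback even when the given design does not, and it need not preserve frequency-wise constraints. For an identifiable model, a singular design can be approximated by nonsingular ones by adding weak independent white noise to the external excitation. More precisely, any convex combination of its $\Sigma$ with that of a white input, with positive weight on the latter, is realized by the same proof.
\end{remark}

For Box--Jenkins models there is an open loop counterpart. Let the system and the model have the form $y=(B/F)u+(C/D)e$, with the same orders and with $F,C,D$ monic and stable. Put $v=Du/(CF)$ and $x=Bv/F$. The negative gradient of the prediction error with respect to $(b,f)$ is
\[
\chi_t=(v_{t-1},\dots,v_{t-n_b},-x_{t-1},\dots,-x_{t-n_f})^T .
\]

\begin{proposition}\label{p:bj}
Let $v_t=L^T\chi_t+\beta s_t$ and $u=(CF/D)v$, where $s$ is uncorrelated with $e$ and the resulting recursion for $\chi$ is stable. If the gradient of the prediction error criterion with respect to all parameters vanishes at the model, then $\e=e$. Moreover, every open loop design with ${\rm Cov}(\chi_t,v_t)>0$ has a realization of this form with the same information matrix. For output error models with $n_f\le n_b$, the input and output powers are preserved too.
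\end{proposition}

{\it Proof:} See Appendix B.

\section{Convergence and accuracy analysis}\label{s:conv}

We return to ARMAX models and let the estimate vary in time.

\begin{assumption}\label{a:noise}
The system starts at rest and $\theta^*$ is identifiable. The $e_t$ are independent, with $\sup_t\EE|e_t|^p<\infty$ for all $p$. The $s_t$ are independent equiprobable signs, independent of $e$.
\end{assumption}

\begin{assumption}\label{a:design}
The set $\cD$ is a compact set of pairs $\vt$ with $A,C$ stable and $\lambda>0$, and $\vt^*\in{\rm int}\,\cD$. The gains $(L,\kappa,\beta)$ are continuous functions on $\cD$. For every $\vt\in\cD$, the matrix $\cA$ is stable and the solution $R(\vt)$ of
\begin{equation}\label{lyap}
R=\cA R\cA^T+\lambda\cK\cK^T+\cB\cB^T
\end{equation}
is positive definite.
\end{assumption}

By Theorem \ref{th:real}, the conditions on the gains hold whenever the design problem returns a continuous $\Sigma(\vt)>0$. The set $\cD$ need not be convex or connected. The oracle experiment is the design for $\vt^*$. Under it, the off-line prediction error estimate has asymptotic covariance $\sigma^2R(\vt^*)^{-1}$ \cite{Lj}.

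Consider first the ordinary RPE recursion. At time $t$, equations \eqref{filt} and \eqref{gf} are run with the coefficients of $\vt_{t-1}$, and
\begin{equation}\label{rpe}
S_t=S_{t-1}+\psi_t\psi_t^T,\qquad \theta_t=\theta_{t-1}+S_t^{-1}\psi_t\e_t,\qquad
\lambda_t=\lambda_{t-1}+\frac{\e_t^2-\lambda_{t-1}}{t+1},
\end{equation}
with $S_0>0$. Any causal projection or resetting rule may be used to keep $\vt_t$ in $\cD$.

\begin{theorem}\label{th:rpe}
Let Assumptions \ref{a:sys}--\ref{a:design} hold. Consider the event that $\vt_t$ converges, that the projection or resetting acts finitely often, and that $\sup_n n^{-1}\sum_{t\le n}u_t^2<\infty$. Almost surely on this event, the limit is $\vt^*$.
\end{theorem}

{\it Proof:} See Appendix C.

Theorem \ref{th:rpe} does not exclude cycling, or a loop destabilized by a poor model. Both show up as a failure to settle, which is observable. We therefore restart when the recursion fails to settle, and no test of model validity is needed.

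The restart uses the gradient feedback $v=s$. It searches in the autocorrelations $\tau$ of $C$, defined by
\[
M_\tau(\omega):=\frac{|C(e^{i\omega})|^2}{\int|C|^2}=1+2\sum_{k=1}^{n_c}\tau_k\cos k\omega .
\]
The map $c\mapsto\tau$ is a diffeomorphism from the stable polynomials onto $\{\tau:M_\tau>0\}$; see Appendix D. Let $\cT=\{\tau:M_\tau\ge\delta\}$, with $\delta>0$ so small that $\cT$ contains the autocorrelations of all models in $\cD$. This set is compact and convex.

Time is divided into blocks $k=1,2,\dots$. Block $k$ consists of $k$ samples with $u=0$, followed by $k^2$ active samples. On the active samples the model is frozen and the filters \eqref{filt} start from zero. We write $\langle\cdot\rangle_k$ for the average over these samples.

\begin{algthm}\label{alg}
Choose any $\vt_1\in\cD$ and any integer $j\ge1$, and begin a run with $S=0$.
\begin{itemize}
\item[1)] {\it Regular block.} Let $k$ be the $m$-th block of the current run. Apply \eqref{gf} for the model $\vt_k$, clipping $v_t$ at $\pm k^{1/10}$. Put $g_k=\langle\psi\e\rangle_k$ and
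\[
S\leftarrow S+k^2\langle\psi\psi^T\rangle_k,\qquad
\theta_{k+1}=\theta_k+k^2S^{-1}g_k,\qquad \lambda_{k+1}=\langle\e^2\rangle_k .
\]
\item[2)] {\it Test.} The run ends, and the update is discarded, if $v$ was clipped, $\langle v^2\rangle_k>j$, $|g_k|>m^{-1/2}$, $S$ is singular, or $\vt_{k+1}\notin\cD$. Otherwise return to 1).
\item[3)] {\it Restart.} Increase $j$ by one and take any $\tau\in\cT$. In each of the next $j$ blocks, let $C$ correspond to $\tau$ and apply $v=s$, $u=C(q)s$. Minimize $\langle\e^2\rangle_k$ over $(a,b)$ by linear least squares. At this minimizer, replace $\tau$ by the Euclidean projection of $\tau-j^{-1/2}\,\partial\langle\e^2\rangle_k/\partial\tau$ onto $\cT$.
\item[4)] {\it New run.} Take the $(a,b,c)$ of the last restart block, with $\lambda$ equal to its minimized $\langle\e^2\rangle_k$. If this pair is not in $\cD$, take $\vt_1$ instead. Set $S=0$ and return to 1).
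\end{itemize}
\end{algthm}

Step 1) is the RPE update performed once per block. Every step uses a fixed number of running averages. In step 3), these are the sample covariances of finitely many lags of $y/C^2$ and $u/C^2$. Let $\hat\theta_n$ be the latest model of a run at time $n$.

\begin{theorem}\label{th:global}
Let Assumptions \ref{a:sys}--\ref{a:design} hold. For every initial choice in Algorithm \ref{alg}, almost surely there are finitely many restarts and $\hat\theta_n\to\theta^*$. Furthermore,
\[
\sqrt n\,(\hat\theta_n-\theta^*)\ \xrightarrow{\mathcal L}\ {\mathcal N}\big(0,\sigma^2R(\vt^*)^{-1}\big).
\]
The sample input and output powers converge almost surely to those of the gradient feedback for $\vt^*$.
\end{theorem}

{\it Proof:} See Appendix D.

Thus the scheme eventually operates by certainty equivalence alone. If the gains come from Theorem \ref{th:real} and $n_c\le\min(n_a,n_b)$, it matches the oracle of the original design problem in accuracy, input power and output power.

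\section{Illustration: two realizations of one design}\label{s:ex}

False minima under coloured input are classical for output error models \cite{So,SS}. The following example transfers the phenomenon to the setting of Theorem \ref{th:real}.

\begin{proposition}\label{p:ex}
There are an identifiable stable system with $n_a=n_b=n_c=2$ and an input spectrum $\Phi$, generated by a finite impulse response filter, for which the prediction error criterion has a local minimum at an identifiable stable model $\theta\ne\theta^*$.
\end{proposition}

{\it Proof:} See Appendix E.

Consider the design rule that assigns $\Phi$ to every model. If it is realized by filtering white noise, as in \cite{HHG}, then $\theta$ is a false equilibrium. If it is realized by gradient feedback, then at each identifiable stable model the information matrix and both powers are the same as before. Yet $\theta^*$ is now the only equilibrium among these models. The two realizations are equivalent for the design problem, but they differ for the estimator.

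\section{Conclusion}\label{s:con}

For ARMAX systems in the model set, the absence of false equilibria need not be assumed in adaptive input design. It can be enforced, without loss of information, by feeding back the gradient vector. Global convergence has been proved for a block-wise recursion with restarts. Whether the restarts can be dropped remains open. We have not treated multi-output systems, undermodelling, or the full five-polynomial structure of \cite{HHG}.

\section*{Appendix A. Proofs of Lemma \ref{l:key} and Theorem \ref{th:main}}

{\it Proof of Lemma \ref{l:key}.} Put $\ell=\EE\eta_t^2$. The difference $\eta_t-e_t$ lies in the closed span of past inputs and outputs. Hence $\ell=\sigma^2+\|\eta_t-e_t\|^2\ge\sigma^2$.

Substitute $\e_t=\eta_t+\alpha^T\zeta_t$ in \eqref{closed} and \eqref{w}. This gives
\[
\zeta_{t+1}=\hat\cA\zeta_t+\hat\cK\eta_t+\hat\cB s_t,\qquad w_t=\eta_t+d^T\zeta_t
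\]
for suitable constant matrices. For $\zeta=\varphi$ we use that the recursion for $\varphi$ does not involve $\xi$ when the last $n_c$ entries of $L$ vanish.

The variables $\zeta_t,\eta_t,s_t$ are mutually uncorrelated. So $Z=\EE[\zeta_t\zeta_t^T]$ satisfies $Z\ge\hat\cA Z\hat\cA^T+\ell\hat\cK\hat\cK^T$. Iterating this inequality gives
\begin{equation}\label{T1}
\sigma^2\rho_0=\EE w_t^2=\ell+d^TZd\ \ge\ \ell\Big(1+\sum_{k\ge0}(d^T\hat\cA^k\hat\cK)^2\Big)=\ell\int|T|^2,
\end{equation}
where $T(z)=1+z\,d^T(I-z\hat\cA)^{-1}\hat\cK$. This rational function has square summable Taylor coefficients, so it has no poles in the closed unit disc.

Let $N(z)=\det(I-z\hat\cA)$. Cramer's rule gives a finite difference equation
\[
(NT)(q)\eta_t=N(q)w_t-U(q)s_t
\]
with polynomials $NT$ and $U$. The processes $w$ and $s$ are uncorrelated. Let $\mu$ be the spectral measure of $\eta$, of total mass $\ell$, and let $f$ be the density of its absolutely continuous part. Comparing spectral densities yields $|NT|^2f=\sigma^2\rho|N|^2+|U|^2$ almost everywhere. Therefore
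\[
\frac f\ell\,h\ge1\quad\text{a.e.},\qquad\text{where } h=\frac{\ell\,|T|^2}{\sigma^2\rho}.
\]
By the arithmetic--geometric mean inequality, $f/\ell+h\ge2$. Hence
\[
\nu=\frac{\mu}{\ell}+(h-2)\frac{d\omega}{2\pi}
\]
is a nonnegative measure.

Since $T(0)=1$, we have $\int\log|T|^2\ge0$. Since $C$ and $C^*$ are monic and stable, $\int\log\rho=0$. Jensen's inequality then gives $\int h\ge\ell/\sigma^2$, so $\nu$ has mass at least $\ell/\sigma^2-1$. On the other hand, \eqref{T1} says that $\int\rho h\le\rho_0$. Thus
\[
\rho_{\min}\Big(\frac{\ell}{\sigma^2}-1\Big)\le\int\rho\,d\nu\le\frac1\ell\int\rho\,d\mu-\rho_0=\frac2\ell\,\EE[\eta_t\,\rho_+(q)\eta_t].
\]
Multiply by $\ell$ and use $\ell\ge\sigma^2$. \hfill$\Box$

{\it Proof of Theorem \ref{th:main}.} Consider the map $X\mapsto X\bar C+\bar XC$ from real polynomials of degree at most $n_c$ to even trigonometric polynomials of degree at most $n_c$. It is injective. Indeed, if $\Re(X/C)=0$ on the circle, then the analytic function $X/C$ is an imaginary constant, and it is real at $z=0$. The dimensions agree, so the map is onto. Applying this to $|C^*|^2$ gives $\rho=2\Re(X/C)$ for some $X$. With $P=X-X(0)C$ we obtain
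\begin{equation}\label{P}
\rho_+=P/C,\qquad \deg P\le n_c,\qquad P(0)=0 .
\end{equation}
It follows that $\rho_+(q)\e_t=P(q)\xi_t$ is a linear combination of the entries of $\psi_t$.

Write $\e_t=\eta_t+\pi_t$, where $\pi_t$ is the projection of $\e_t$ on the span of $\psi_t$. Then $\|\pi_t\|=\gamma$ and
\begin{equation}\label{pyth}
\EE\e_t^2-\sigma^2=\gamma^2+\|\eta_t-e_t\|^2 .
\end{equation}
This proves the lower bound in \eqref{PL}.

By \eqref{P}, $\eta_t$ is uncorrelated with $\rho_+(q)\e_t$. Also $e_t$ is uncorrelated with $\rho_+(q)\pi_t$, which depends only on the past. Lemma \ref{l:key} therefore gives
\[
\rho_{\min}\|\eta_t-e_t\|^2\le-2\,\EE[(\eta_t-e_t)\,\rho_+(q)\pi_t]\le2\,\|\eta_t-e_t\|\,\|\rho_+\|_\infty\,\gamma .
\]
With \eqref{pyth}, this proves the upper bound. Finally, $\|\e_t-e_t\|^2=\EE\e_t^2-\sigma^2$, so \eqref{PL2} follows from \eqref{err}. \hfill$\Box$

\section*{Appendix B. Proofs of Theorem \ref{th:real} and Proposition \ref{p:bj}}

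{\it Proof of Theorem \ref{th:real}.} Since $\Sigma>0$, we have $\beta>0$. In the given design, write $v_t=L^T\psi_t+\kappa\e_t+\beta r_t$. The variables $\psi_t,\e_t,r_t$ are mutually uncorrelated, and $r_t$ has unit variance. Taking covariances in \eqref{open} shows that $R>0$ solves \eqref{lyap}.

Suppose that $x^H\cA=\mu x^H$ with $x\neq0$ and $|\mu|\ge1$. Multiplying \eqref{lyap} by $x^H$ and $x$ forces $x^H\cB=0$. Then $x^H\cB_0=0$, so $x^H\cA_0=\mu x^H$. This contradicts the stability of $\cA_0$. Hence $\cA$ is stable and \eqref{lyap} has a unique solution.

Under gradient feedback applied to the model, the covariance of $\psi_t$ also solves \eqref{lyap}, so it equals $R$. The rest of $\Sigma$ is determined by $R$, $\lambda$ and the gains. This proves (a).

If $n_c\le n_b$, then $u_t=C(q)v_t$ is a linear function of $(\psi_t,v_t)$. If $n_c\le n_a$, then $y_t=C(q)y^f_t$ is a linear function of $(\psi_t,\e_t)$. This proves (b).

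For (c), the input has a nonzero innovation. It enters $v_t$ and is uncorrelated with $(\psi_t,\e_t)$. Also $\e_t$ is uncorrelated with $\psi_t$. It remains to show that $R>0$. Suppose that $\psi_t^T\delta\theta=0$. The spectral density of $(y,u)$ is nonsingular almost everywhere, so $C\,\delta A=A\,\delta C$ and $C\,\delta B=B\,\delta C$. Then $A/C$ and $B/C$ are constant along the line through $\theta$ in the direction $\delta\theta$. Identifiability gives $\delta\theta=0$. \hfill$\Box$

{\it Proof of Proposition \ref{p:bj}.} Let $\Delta=(b^*-b,f^*-f)$ and $H=F/F^*=\sum_{k\ge0}H_kz^k$. Direct substitution gives
\[
\e_t=H(q)\Delta^T\chi_t+\frac{D(q)C^*(q)}{C(q)D^*(q)}e_t .
\]
We have $\chi_{t+1}=\hat\cA\chi_t+\hat\cB s_t$ with $\hat\cA$ stable. With $Z=\EE[\chi_t\chi_t^T]$, it follows that
\[
\EE[\chi_t\e_t]=\sum_{k\ge0}H_k\hat\cA^kZ\Delta=H(\hat\cA)Z\Delta .
\]
The matrix $H(\hat\cA)$ is invertible, since $H$ has no zeros in the unit disc. So a zero gradient implies $\Delta^T\chi_t=0$, and hence $y-(B/F)u=(C^*/D^*)e$. The remaining normal equations are those of an ARMA model for this process. Theorem \ref{th:main} with $n_b=0$ gives $\e=e$.

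For the realization, regress $v_t$ on $\chi_t$ and repeat the proof of Theorem \ref{th:real}(a). This preserves ${\rm Cov}(\chi_t,v_t)$. In open loop the information matrix is block diagonal. One block is $Z/\lambda$, and the other does not depend on the input. For output error models, $u=Fv$ and $(B/F)u=Bv$ are linear functions of $(\chi_t,v_t)$ when $n_f\le n_b$. \hfill$\Box$

\section*{Appendix C. Proof of Theorem \ref{th:rpe}}

We first transfer Theorem \ref{th:main} to sample paths.

{\it Lemma C.1:} Let Assumptions \ref{a:sys} and \ref{a:design} hold, and let $\vt\in\cD$. Let $x^i=(y,u,e,s,y^f,v,\e,\xi)$, $i\ge1$, be deterministic sequences on $\mathbb Z$, bounded in $\ell^2$. Suppose that, as $i\to\infty$:
\begin{itemize}
\item[(a)] $x^i$ satisfies \eqref{sys}, \eqref{filt} and \eqref{gf} for $\vt$, up to errors that tend to zero in $\ell^2$;
\item[(b)] the correlations $\sum_tx^i_t(x^i_{t-l})^T$ satisfy in the limit the variance and orthogonality relations of Definition \ref{d:reg};
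\item[(c)] $\sum_t\psi_t\e_t\to0$.
\end{itemize}
Then $\theta=\theta^*$ and $\sum_t\e_t^2\to\sigma^2$.

{\it Proof:} Every subsequence has a further subsequence along which all the correlations converge. The limit is a positive semidefinite sequence, so it is the covariance function of a stationary process. By (a)--(c), that process is a stationary regime with $g=0$. Theorem \ref{th:main} gives $\e=e$, and hence $\EE\e_t^2=\sigma^2$. Now \eqref{closed} is a stable system driven by white noise, so $R\ge\min(1,\sigma^2/\lambda)R(\vt)>0$. By \eqref{PL2}, $\theta=\theta^*$. \hfill$\Box$

We now work on the event of Theorem \ref{th:rpe}, and call the limit $\vt_\infty$. The plant is stable, so $y$ has bounded sample power. The coefficients of the filters \eqref{filt} converge to those of a stable filter, so these filters are exponentially stable. Hence the whole signal vector $x_t$ has bounded sample power.

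We can therefore choose $n_i\to\infty$ such that $x_t$ stays bounded on the last $n_a+n_b+n_c+1$ times up to $n_i$. Let $x^i$ be $x$ restricted to $[1,n_i]$ and divided by $\sqrt{n_i}$. Condition (a) holds for $\vt_\infty$, because the boundary terms vanish and $n^{-1}\sum_{t\le n}o(1)|x_t|^2\to0$.

For any adapted scalar sequence $r_t$, we have $\sum_{t\le n}r_{t-1}e_t=o(\sum_{t\le n}r_{t-1}^2)+O(1)$ almost surely \cite[Lemma 2]{LW}. The same holds with $s$ in place of $e$. Together with the strong law for $e_t^2$, this gives (b).

After the last projection or reset, \eqref{rpe} implies
\[
\psi_t\e_t=S_t(\theta_t-\theta_\infty)-S_{t-1}(\theta_{t-1}-\theta_\infty)-\psi_t\psi_t^T(\theta_{t-1}-\theta_\infty).
\]
Since $S_n=O(n)$, summation gives $\sum_{t\le n}\psi_t\e_t=o(n)$, which is (c). Lemma C.1 yields $\theta_\infty=\theta^*$. Finally, $\lambda_n=n^{-1}\sum_{t\le n}\e_t^2+o(1)$, so $\lambda_\infty=\sigma^2$. \hfill$\Box$

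\section*{Appendix D. Proof of Theorem \ref{th:global}}

Write $\tth_k=\theta_k-\theta^*$ and $R^*=R(\vt^*)$. The symbols $K_0,K_1,K_2$ denote constants, and $K_0$ may change from line to line.

\subsection*{Step 1: estimates within a block}

All polynomials $C$ that occur lie in a compact set of stable polynomials. In block $k$ we have $|v_t|\le k^{1/10}$, so $|u_t|\le K_0k^{1/10}$. Since the plant is stable, all signals in that block are $O_M(k^{1/10})$. After the $k$ samples with zero input, the state of the plant is $O_M(1)$.

On the active samples, \eqref{w} and \eqref{err} hold up to exponentially decaying transients of size $O_M(1)$. By \eqref{closed} and \eqref{w}, the unclipped loop is
\[
\psi_{t+1}=(\cA+\cK\Delta^T)\psi_t+\cK w_t+\cB s_t,\qquad \Delta=(\theta_1^*-\theta_1,\,0),
\]
up to such a transient. It is uniformly stable for $\vt$ in a small closed ball $U\subset\cD$ around $\vt^*$. Shrink $U$ so that the stationary covariance of $\psi$ is at least $R^*/2$ on $U$.

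Call a block \emph{good} if it is a restart block, or a regular block with $\vt_k\in U$. This property is determined before the block begins. In a good block, the unclipped signals are uniformly stable linear filters of $(e,s)$ with $O_M(1)$ initial states. So they are $O_M(1)$. Their sample covariances differ from the stationary values by $O_M(1/k)$. To see this, expand the products in the impulse responses and apply Burkholder's inequality to each pair of lags.

By Markov's inequality and the Borel--Cantelli lemma, the following holds almost surely in all sufficiently late good blocks. No clipping occurs, and the sample covariances, including $\langle\psi e\rangle_k$, are within $k^{-0.9}$ of their stationary values.

Up to the transient, \eqref{err} can be written as
\[
\e_t-e_t+\tth_k^T\psi_t=-\frac{C(q)-C^*(q)}{C^*(q)}\,\tth_k^T\psi_t .
\]
The transient contributes $O_M(k^{-2})$ to block averages. In late good regular blocks we therefore have
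\begin{gather}
g_k+\langle\psi\psi^T\rangle_k\tth_k=\langle\psi e\rangle_k+r_k,\qquad |r_k|\le K_0|\tth_k|^2+k^{-1.9},\label{lin}\\
|g_k|+|\lambda_{k+1}-\sigma^2|\le K_0\big(|\tth_k|+k^{-0.9}\big).\label{small}
\end{gather}
In a run that starts at block $k_0$, let $S_k$ be the value of $S$ after block $k$. The update gives exactly
\begin{equation}\label{sum}
S_k\tth_{k+1}=\sum_{i=k_0}^ki^2\big(g_i+\langle\psi\psi^T\rangle_i\tth_i\big).
\end{equation}

\subsection*{Step 2: a late run that starts near $\vt^*$ never ends}

Suppose that $|\vt_{k_0}-\vt^*|\le\epsilon$, with $\epsilon$ small and with $k_0$ and $j$ large. Put $m_i=i-k_0+1$. We show by induction that
\begin{equation}\label{ind}
\vt_i\in U,\qquad |\tth_i|\le\epsilon/m_i+K_1i^{-0.9}.
\end{equation}
Assume this for $k_0\le i\le k$, and put $p_i=i^2/\sum_{l=k_0}^kl^2$. Then $S_k\ge\frac14R^*\sum_{l=k_0}^kl^2$. By \eqref{lin} and \eqref{sum},
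\[
|\tth_{k+1}|\le K_2\sum_{i=k_0}^kp_i\big(i^{-0.9}+|\tth_i|^2\big)\le2K_2\sum_{i=k_0}^kp_i\big(i^{-0.9}+\epsilon^2/m_i^2\big).
\]
Here $K_2$ does not depend on $\epsilon$ or $K_1$, and the last step uses $2K_1^2k_0^{-0.9}\le1$.

The weights $p_i$ increase with $i$, so $\sum_ip_i/m_i^2\le2/m_k\le4/m_{k+1}$. Since $\sum_{l=k_0}^kl^2\ge m_kk^2/3$, we also have $\sum_ip_ii^{-0.9}\le6(k+1)^{-0.9}$. Taking $K_1=12K_2$ and $\epsilon\le1/(8K_2)$ gives the bound in \eqref{ind} for $k+1$.

For small $\epsilon$ and large $k_0$, \eqref{small} then gives $\vt_{k+1}\in U$. It also gives $|g_k|\le m_k^{-1/2}$, because $m_k\le k$. The averages $\langle v^2\rangle_k$ are bounded by a constant, which is below $j$ for large $j$. So all tests are passed.

\subsection*{Step 3: late restarts end near $\vt^*$}

The map $c\mapsto\tau$ is bijective by the Fej\'er--Riesz theorem. If a variation $\delta C$ with $\delta C(0)=0$ leaves $\tau$ unchanged to first order, then $\Re(\delta C/C)$ is constant on the circle. Its mean is zero, so $\delta C=0$. Hence the map is a diffeomorphism.

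Fix $\tau\in\cT$ and consider the stationary regime with $v=s$. The spectral density of $(y^f,v)$ is nonsingular, so $\EE[\varphi_t\varphi_t^T]>0$. The minimizer of $\EE\e_t^2$ over $(a,b)$ is therefore unique and continuous in $\tau$. Let $G(\tau)$ be the derivative of $\EE\e_t^2$ with respect to $\tau$ at this minimizer, with the data held fixed. It is continuous on $\cT$.

Vary $C$ in the direction $P$ of \eqref{P}. The derivative of $\EE\e_t^2$ is $-2\,\EE[\e_t\,\rho_+(q)\e_t]$. The derivative of $|C|^2$ is $2\Re(P\bar C)=|C^*|^2-\rho_0|C|^2$. Hence the derivative of $\tau$ is $(\tau^*-\tau)\int|C^*|^2/\int|C|^2$, where $\tau^*$ corresponds to $C^*$. Apply Lemma \ref{l:key} with $\zeta=\varphi$, for which $\eta=\e$. It gives
\[
(\tau-\tau^*)^TG(\tau)\ \ge\ \frac{\int|C|^2}{\int|C^*|^2}\,\rho_{\min}\,(\EE\e_t^2-\sigma^2).
\]
If $\e=e$, then $A/C=A^*/C^*$ and $B/C=B^*/C^*$, so $\theta=\theta^*$. The right-hand side is thus positive for $\tau\ne\tau^*$.

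Suppose that $j\to\infty$. By Step 1, the computed derivatives equal $G(\tau)+o(1)$, uniformly over the $j$ blocks of a restart. Fix $\epsilon'>0$. On the part of $\cT$ where $|\tau-\tau^*|\ge\epsilon'$, compactness gives $(\tau-\tau^*)^TG(\tau)\ge c'>0$.

Projection onto $\cT$ does not increase the distance to $\tau^*$. For large $j$, each step from that part of $\cT$ therefore reduces $|\tau-\tau^*|^2$ by at least $c'j^{-1/2}$. Every step has length $O(j^{-1/2})$. So after $O(\sqrt j)$ steps, the iterates stay within $\epsilon'+O(j^{-1/2})$ of $\tau^*$.

At $\tau^*$ the least squares minimizer is $\theta_1^*$, with value $\sigma^2$. It follows that the model delivered by the restart tends to $\vt^*$ as $j\to\infty$.

\subsection*{Step 4: consistency}

If there were infinitely many restarts, Steps 2 and 3 would produce a run that never ends, which is a contradiction. So there is a last run.

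In that run no clipping occurs, $\langle v^2\rangle_k$ is bounded, and $g_k\to0$. Take any subsequence with $\vt_k\to\vt\in\cD$. Let $x^k$ be the signals on the active samples of block $k$, divided by $k$. They are bounded in $\ell^2$, because they are stable filters of $v$ and $e$ with negligible initial terms.

The boundary errors in condition (a) of Lemma C.1 are $O_M(k^{-0.9})$ by Step 1. The same bound holds for the martingale averages in condition (b). Both tend to zero almost surely, and condition (c) is $g_k\to0$. The lemma gives $\theta=\theta^*$ and $\lambda_{k+1}\to\sigma^2$ along the subsequence. By compactness, $\vt_k\to\vt^*$.

All late blocks are therefore good, and their sample covariances converge to those of the gradient feedback for $\vt^*$. The samples with zero input and the current incomplete block contribute $o(n)$ to the signal energies. This proves the statement on powers.

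\subsection*{Step 5: asymptotic normality}

Let $N_k=\sum_{i\le k}i^2$. Then $S_k/N_k\to R^*$. By \eqref{lin} and \eqref{sum}, the numbers $X_k=k^{0.9}|\tth_k|$ satisfy
\[
X_{k+1}\le O(1)+K_0k^{-2.1}\sum_{i=k_0}^ki^{1.1}|\tth_i|\,X_i\le O(1)+o(1)\max_{k_0\le i\le k}X_i .
\]
So $X_k$ is bounded almost surely. Hence $\sum_{i=k_0}^ki^2|r_i|=O(k^{1.2})=o(N_k^{1/2})$, and \eqref{sum} gives
\[
N_k^{1/2}\,\tth_{k+1}=(S_k/N_k)^{-1}N_k^{-1/2}\sum\psi_te_t+o(1)\qquad\text{a.s.}
\]
The sum may be taken over the active samples of all regular blocks up to $k$, since earlier runs add only finitely many terms.

This sum is a martingale. Its conditional covariance, divided by $N_k$, tends almost surely to $\sigma^2R^*$. By Step 1, $N_k^{-2}\sum\EE|\psi_te_t|^4=O(k^{0.4}/N_k)\to0$. The martingale central limit theorem \cite[Corollary 3.1]{HH} now gives the limit ${\mathcal N}(0,\sigma^2(R^*)^{-1})$. Finally, if $k$ is the last block completed at time $n$, then $n/N_k\to1$. \hfill$\Box$

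\section*{Appendix E. Proof of Proposition \ref{p:ex}}

Let $\Pi=1+z+z^2$ and $\Pi^*=1-z+z^2$. For $0<r<1$, put $F(z)=\Pi(rz)$ and $F^*(z)=\Pi^*(rz)$. These polynomials are stable and coprime. Choose $B^\circ$ and $B^*$, of degree at most two and vanishing at $z=0$, such that
\[
B^*F-B^\circ F^*=z^3F^*(1/z).
\]
The right-hand side has no zeros outside the unit disc. So $B^\circ$ is coprime with $F$, and $B^*$ is coprime with $F^*$. Let $E=B^*/F^*-B^\circ/F$. On the unit circle, for any polynomial $Q$,
\begin{equation}\label{sign}
\bar E\,\frac{zQ}{F^3}=\frac{z^{-2}Q\,F^{*2}\bar F^2}{|F^*|^2|F|^6}.
\end{equation}

We claim that, for $r$ near $1$, no nonzero real $Q$ of degree at most five makes the real part of \eqref{sign} nonnegative on the whole circle. Otherwise, normalize such polynomials and pass to a limit $Q\ne0$ as $r\to1$. For $z=e^{i\omega}$ we have $\Pi^{*2}\bar\Pi^2=(4\cos^2\omega-1)^2$, so $\Re(z^{-2}Q)\ge0$.

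At a zero $z_0$ of $\Pi\Pi^*$, substitute $z=z_0e^{i(1-r)t}$ in the numerator of \eqref{sign} and divide by $(1-r)^2$. In the limit, $\Re(\alpha Q(z_0)(1\pm it)^2)\ge0$ for all real $t$, where $\alpha\ne0$ is a constant. This forces $Q(z_0)=0$. Hence $Q=\Pi\Pi^*(q_0+q_1z)$ and
\[
(4\cos^2\omega-1)(q_0+q_1\cos\omega)\ge0 .
\]
The second factor must vanish at both $\cos\omega=\frac12$ and $\cos\omega=-\frac12$. So $Q=0$, and the claim follows.

Fix such an $r$. Consider the linear functionals $Q\mapsto\int\Re(\bar EzQ/F^3)\Phi$, where $\Phi$ ranges over the positive even trigonometric polynomials. They form a convex cone, which by the claim lies in no closed half-space through the origin. The cone is therefore the whole space, and some $\Phi$ gives the zero functional.

All first and second derivatives of $B/A$ at $(A,B)=(F,B^\circ)$ have the form $zQ/F^3$ with $\deg Q\le5$. Hence $\int|B^*/F^*-B/A|^2\Phi$ has zero gradient there, and its Hessian equals the Gauss--Newton matrix. That matrix is positive definite by coprimeness, so the point is a strict local minimum.

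Now take the system with $A^*=C^*=F^*$ and input polynomial $B^*$. Its prediction error criterion is
\[
\sigma^2\int\Big|\frac AC\Big|^2+\int\Big|\frac AC\Big|^2\Big|\frac{B^*}{F^*}-\frac BA\Big|^2\Phi .
\]
The first integral is at least $1$, with equality only if $A=C$. Minimize the criterion over a small closed ball around $\theta^\circ=(F,B^\circ,F)$, and let $\sigma\to\infty$. Comparison with $\theta^\circ$ shows that every limit point of the minimizers has $A=C$, and that its second integral is no larger than at $\theta^\circ$. It therefore equals $\theta^\circ$. For large $\sigma$, a minimizer lies in the interior of the ball, and is the required local minimum. \hfill$\Box$

\end{document}
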